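# Billiards and the steps in the iteration count of the successive over-relaxation method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let

$$Au=b \tag{1}$$

be the usual $(2d+1)$-point approximation, with mesh size $h=1/N$, of a self-adjoint Dirichlet problem in $d\ge2$ variables. We apply successive over-relaxation in the natural (lexicographic) ordering, starting from $u_0=0$. Young's theory [3] gives the spectral radius of the iteration matrix $\mathcal L_\omega$ and the factor $\omega_b$ which minimizes it. The cost of a computation, however, is the number of sweeps made before a stopping test is passed. Put $r_k=b-Au_k$, let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_A$ the energy norm, and define

$$
\begin{aligned}
k_\varepsilon(\omega)&=\min\{k:\|r_k\|\le\varepsilon\|r_0\|\},\\
k^A_\varepsilon(\omega)&=\min\{k:\|u_{k+1}-u_k\|_A\le\varepsilon\|u_1-u_0\|_A\}.
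\end{aligned}\tag{2}
$$

Humhal [1] studied such counts for a fixed matrix and sufficiently small $\varepsilon$. Under a nondegeneracy condition he proved that on closed segments to the left of $\omega_b$ the count is *quasi-continuous*: close enough values of $\omega$ give counts differing by at most one. He reported that in computations by Zítko it changed in steps to the right of $\omega_b$. The two authors continued this study in [2].

We find the origin and the position of such steps on fine meshes, where $\omega=2/(1+ch)$ and $c$ ranges over a fixed segment of positive numbers. The main result, Theorem 3, concerns the equation $-\operatorname{div}(p\nabla u)+a_0u=f$ on the unit cube, with smooth $p>0$, $a_0\ge0$, $f>0$ and zero boundary values. For large $N$, for $\omega\ge\omega_b$, and for every tolerance with $e^{-\beta N^{1/4}}\le\varepsilon<1$,

$$k_\varepsilon(\omega)\ \text{ is an exact multiple of }\ dN .$$

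Here $\beta>0$ is a constant. Thus on the square the iteration can stop only after $2N,4N,6N,\dots$ sweeps. To the left of $\omega_b$, at a distance of order $h$, the count is quasi-continuous as soon as $\varepsilon\le N^{-C}$. Both kinds of behaviour described in [1] therefore occur for the same tolerances.

The explanation is that the residual concentrates on fronts of the width of a mesh cell, which do not disperse and which move along billiard paths. Theorem 1 gives the resulting asymptotic formula for $\|r_k\|$ at every sweep $k=O(N)$. It holds on any finite union of unit lattice cubes, with smooth coefficients and continuous data. Theorem 2 deduces the limit of $k_\varepsilon^A/N$ and its exact plateaus, for nonnegative $f$ and zero boundary values.

Several of the tools come from earlier work. Garabedian [6] formally identified the iteration with a damped hyperbolic equation. LeVeque and Trefethen [7] tilted the space-time grid and obtained the eigenvalues by Fourier analysis; we use their change of variables. Section 3 is an instance of geometrical optics for difference schemes (see [9]). Norms of powers of $\mathcal L_\omega$ in the red-black ordering are treated in [4], [5], and Lemma 2 is a variant of those estimates. The recent paper [8] on the choice of $\omega$ works with upper bounds for the count. For the one-dimensional Laplacian, $\mathcal L_2$ is a Coxeter transformation and $\mathcal L_2^N=I$ [10]; Lemma 3 is an approximate substitute in higher dimensions. To my knowledge, neither the formula of Theorem 1 nor the divisibility of the count has been obtained before.

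## 2. The difference equations and some estimates for the iteration

Let $\Omega\subset[0,\infty)^d$ be the interior of a finite union of closed cubes of the unit lattice. Consider

$$-\sum_{j=1}^d\partial_j(a_j\partial_ju)+a_0u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{3}$$

The coefficients $a_1,\dots,a_d>0$ and $a_0\ge0$ are smooth on $\mathbb R^d$, and $f,g$ are continuous. Vectors are functions on $\Omega_h=\Omega\cap h\mathbb Z^d$, extended by zero. Put $a_j^\pm(x)=a_j(x\pm he_j/2)$ and $D=\sum_j(a_j^++a_j^-)+h^2a_0$. Then

$$(Aw)(x)=D(x)w(x)-\sum_j\big(a_j^-w(x-he_j)+a_j^+w(x+he_j)\big). \tag{4}$$

The value $b(x)$ is $h^2f(x)$ plus the terms $a_j^\pm g(x\pm he_j)$ for the neighbours of $x$ on $\partial\Omega$.

Write $A=D(I-L-U)$, where $L$ contains the couplings to the points $x-he_j$. Set

$$B=L+U,\qquad M=D(\omega^{-1}I-L),\qquad \mathcal L_\omega=I-M^{-1}A.$$

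The differences $y_k=u_{k+1}-u_k$ satisfy $y_k=\mathcal L_\omega^ky_0$ and $r_k=My_k$. Fix $0<c_0<c_1$ and let

$$\omega=\frac2{1+ch},\qquad c_0\le c\le c_1,\qquad q=\omega-1,\qquad \lambda=\rho(\mathcal L_\omega). \tag{5}$$

Throughout, $N$ is large. The letters $C,\gamma$ denote positive constants which may depend on problem (3) and on $c_0,c_1$, but not on $N$, $c$ or $k$.

The number $\|w\|_A^2$ is a weighted sum of squared differences of $w$ along mesh segments, plus $h^2\sum a_0w^2$. The discrete Poincaré inequality and direct computation give

$$\gamma h\|w\|\le\|w\|_A,\qquad M+M^T=A+chD, \tag{6}$$

$$(Mw)(x)=\sum_ja_j^-\big(w(x)-w(x-he_j)\big)+O(h)\,w(x),\qquad \|Mw\|\le C\|w\|_A. \tag{7}$$

A relaxation of the homogeneous system at one point $x$ lowers $\|w\|_A^2$ by $\omega(2-\omega)(Aw)(x)^2/D(x)$. In particular $\|\mathcal L_\omega\|_A\le1$.

For a sequence of vectors put $(Pw)_k=M(w_k-w_{k-1})+Aw_{k-1}$, that is,

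$$(Pw)_k(x)=\frac D\omega\big(w_k(x)+qw_{k-1}(x)\big)-\sum_j\big(a_j^-w_k(x-he_j)+a_j^+w_{k-1}(x+he_j)\big). \tag{8}$$

Let $\delta(n)$ and $H(n)$ be the indicators of $n=0$ and of $n\ge0$. With $y_{-1}=0$ we have $(Py)_k=\delta(k)\,b$ for $k\ge0$.

**Lemma 1:** *If $w_{-1}=0$, then $\|w_k\|_A^2\le Ch^{-1}\sum_{i=0}^k\|(Pw)_i\|^2$.*

Proof: Let $\Delta=w_i-w_{i-1}$. By (6),

$$2\langle(Pw)_i,\Delta\rangle=\|w_i\|_A^2-\|w_{i-1}\|_A^2+ch\langle D\Delta,\Delta\rangle .$$

The left side is at most $ch\langle D\Delta,\Delta\rangle+Ch^{-1}\|(Pw)_i\|^2$. Now sum over $i$. ∎

Next we tilt the grid as in [7]. Formulas (9)–(13) hold also for $\omega=2$. Put $|x|=\sum_jx_j$ and $\ell(x)=N|x|$, and let $\ell^*=\max_{\bar\Omega}\ell=O(N)$. Given $w_k=\mathcal L_\omega^kw_0$, $k\in\mathbb Z$, define $W^m(x)=w_k(x)$ if $m=2k+\ell(x)$, and $W^m(x)=0$ if $m-\ell(x)$ is odd. By (8),

$$W^m-\omega BW^{m-1}+qW^{m-2}=0. \tag{9}$$

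The vectors $X^m=W^m+W^{m-1}$ satisfy

$$\|X^m\|_A\ge\|w_k\|_A\ge\|X^{m'}\|_A\qquad(m\le2k,\quad m'\ge2k+\ell^*), \tag{10}$$

with equality if $\omega=2$. Indeed, $X^m(x)=w_i(x)$ with $i=\lfloor(m-\ell(x))/2\rfloor$. Replace this index by $\min(k,i)$ and let $m$ increase. Each step consists of relaxations at mutually nonadjacent points, and the process leads from $X^m$ to $w_k$. The index $\max(k,i)$ leads in the same way from $w_k$ to $X^{m'}$.

Expand $W^m=\sum_\phi\eta_m\phi$ in $D$-orthonormal eigenvectors, $B\phi=\mu\phi$. The spectrum of $B$ is symmetric, and $1-|\mu|\ge\gamma h^2$ by (6). We have

$$\|X^m\|_A^2=\sum_\phi\big(\eta_m^2+\eta_{m-1}^2-2\mu\eta_m\eta_{m-1}\big). \tag{11}$$

Let $s_\pm$ be the roots of

$$s^2-\omega\mu s+q=0. \tag{12}$$

By Young's theorem [3], $\lambda$ is the largest of the numbers $|s_\pm|^2$, and $\lambda=q$ for $\omega\ge\omega_b=2/(1+\sqrt{1-\rho(B)^2})$. If the roots are positive, they lie in $[q,1)$ and $(1-s_+)(1-s_-)=\omega(1-\mu)$. Consequently $q\le\lambda\le1-\gamma h$.

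Suppose that $w_0=M^{-1}b$. Replacing $w_k$ by zero for $k<0$ does not affect $W^m$ for $m\ge\ell^*$. It puts the source $\omega D^{-1}b\,\delta(m-\ell)$ on the right of (9). Hence in this case

$$\eta_m=\omega\sum_xb(x)\phi(x)\sum_{i=0}^{m-\ell(x)}s_+^i\,s_-^{\,m-\ell(x)-i}\qquad(m\ge\ell^*). \tag{13}$$

**Lemma 2:** *For $k\ge0$,*

$$\|\mathcal L_\omega^k\|_A\le C(1+kh)\lambda^k,\qquad \|\mathcal L_\omega^{-k}\|_A\le C(1+kh)(\lambda/q^2)^k .$$

Proof: The map $K:(\eta_{m-1},\eta_{m-2})\mapsto(\eta_m,\eta_{m-1})$ has determinant $q$. It lowers the positive definite form in (11) by $\omega(2-\omega)(\eta_{m-2}-\mu\eta_{m-1})^2$, a form of rank one. In the corresponding norm its singular values are therefore $1$ and $q$. The off-diagonal entry of its Schur form has squared modulus

$$1+q^2-|s_+|^2-|s_-|^2\le(1-q)^2.$$

Thus $\|K^m\|\le C(1+mh)\lambda^{m/2}$, and $\|K^{-m}\|=q^{-m}\|K^m\|$.

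Now use (10) and $q^{-\ell^*}\le C$. Comparing $X^{2k}$ with $X^{\ell^*}$ gives the first estimate for $2k\ge\ell^*$; for smaller $k$ it follows from $\|\mathcal L_\omega\|_A\le1$. Comparing $X^0$ with $X^{2k+\ell^*}$ gives the second. ∎

## 3. The motion of the residual along billiard paths

A *face* is an open $(d-1)$-dimensional unit lattice cube contained in $\partial\Omega$. The rest of $\partial\Omega$ forms the *edges*. Let $\Gamma^\pm$ be the union of the faces whose outer normal is one of the vectors $\pm e_j$, respectively. On a face normal to $e_j$, let $d\nu$ be $a_j$ times surface measure.

For $S\subset\{1,\dots,d\}$, let $V_S$ be the vector field with components $-a_j$ for $j\in S$ and $a_j$ for $j\notin S$. Put

$$x_S=\sum_{j\in S}x_j,\qquad a_S=\sum_{j\in S}a_j,\qquad a=\sum_{j=1}^da_j,$$

$$\mathcal T_S\alpha=V_S\cdot\nabla\alpha+\big(\tfrac12\operatorname{div}V_S+ca\big)\alpha .$$

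A *ray* follows $V_S$ until it meets a face. If that face is normal to $e_j$, the sign of the $j$-th component is reversed and the ray continues. The pieces between reflections are called *legs*. A leg is *rising* if $S=\emptyset$.

The ray of $z\in\Gamma^+$ arrives at $z$ on a rising leg and is followed from there. Let $\Lambda$ be its $\ell^1$-length measured from $z$. Let its *clock* $t$ be the total amount by which its coordinates have descended since $z$, increases being ignored. Then $\Lambda=2t+|x|-|z|$, and on each leg

$$t=\tau-x_S\qquad\text{with an integer }\tau, \tag{14}$$

because faces lie at integer values of a coordinate. We call $(S,\tau)$ the *label* of the leg. On a rising leg the clock stands still at an integer.

Between two reversals a coordinate changes by at least one, so a bounded length contains a bounded number of reflections. All the fields are transversal to all faces. The passage from one reflection to the next is therefore a local diffeomorphism, and almost every ray avoids the edges forever.

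Let $\Lambda(z,t)$ be the length up to the last point at which the clock shows $t$. Put $\chi(z,t)=0$ if the ray has a rising leg at clock $t$; this includes $t=0$. Otherwise let $\chi(z,t)$ be the value of $a_S$ at the point with clock $t$. By (14), for a given $t$, reflections between two non-rising legs occur only for a null set of $z$. We may thus define

$$\Phi[w](t)=\int_{\Gamma^+}w^2\chi\,e^{-2c\Lambda}\,d\nu,\qquad \Psi[w](t)=\int_{\Gamma^+}w^2e^{-2c\Lambda}\,d\nu . \tag{15}$$

The transport equations below are solved along the integral curves of $V_\emptyset$.

**Theorem 1:** *Let $T>0$. The following relations hold as $N\to\infty$, uniformly in $c\in[c_0,c_1]$ and in $k$.*

*a) Let $g=0$, and let $\mathcal T_\emptyset v=f$, $v=0$ on $\Gamma^-$. For $0\le k\le TN$,*

$$h^{d-3}\|r_k\|^2=\Phi[v](kh)+o(1),\qquad h^{d-3}\|y_k\|_A^2=\Psi[v](kh)+o(1).$$

*b) Let $g$ be arbitrary, and let $\mathcal T_\emptyset v=0$, $v=g$ on $\Gamma^-$. For $1\le k\le TN$,*

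$$h^{d-1}\|r_k\|^2=\Phi[g](kh+h)+\Phi[g+v](kh)+\Phi[v](kh-h)+o(1).$$

*The same formula with $\Psi$ in place of $\Phi$ holds for $h^{d-1}\|y_k\|_A^2$.*

Proof: In this proof constants may also depend on $T$ and on the smooth functions introduced.

*A single wave.* Let $\alpha$ be smooth on $\bar\Omega$ and let $F$ be any bounded function on $\mathbb Z$. Put

$$w_k(x)=\alpha(x)F(n),\qquad n=k-N\tau+Nx_S .$$

Evaluate the right side of (8) on this function, keeping its actual boundary values. The result is

$$h\big(F(n)-F(n-1)\big)\,\mathcal T_S\alpha+O(h^2). \tag{16}$$

To see this, write the first term of (8) as $\frac12D(w_k+w_{k-1})+\frac12chD(w_k-w_{k-1})$ and use

$$\tfrac12(a_j^++a_j^-)\alpha(x)-a_j^\pm\alpha(x\pm he_j)=\mp h\big(a_j\partial_j\alpha+\tfrac12\alpha\,\partial_ja_j\big)+O(h^2).$$

For $j\notin S$, the values $w_k(x-he_j)$ and $w_{k-1}(x+he_j)$ carry the factors $F(n)$ and $F(n-1)$. For $j\in S$ these factors are interchanged. No smoothness of $F$ is needed, which is why sharp fronts persist.

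*Reflected waves.* Put $T'=T+2+\max_{\bar\Omega}|x|$. Let $G\subset\Gamma^+$ consist of the points whose rays avoid the edges until the clock has passed $T'$. This set is open and has full measure. We retain the finitely many labels for which $\tau-x_S\le T+1$ somewhere in $\bar\Omega$. Legs with these labels end before clock $T'$.

Take $w\in C_c^\infty(G)$. Along the ray leaving $z$, solve $\mathcal T_S\alpha=0$ with initial value $w(z)$, and reverse the sign of $\alpha$ at each later reflection. Distinct legs with the same label are disjoint, since a ray can be traced back uniquely to clock zero. Let $\alpha_{S,\tau}$ be the resulting function on the legs with label $(S,\tau)$, and zero elsewhere. By transversality it is smooth on $\bar\Omega$ and vanishes near the edges. For bounded $F$ vanishing on $n<-1$, put

$$\mathcal W[w,F]_k(x)=\sum_{(S,\tau)}\alpha_{S,\tau}(x)\,F(k-N\tau+Nx_S).$$

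At a reflection point the two legs have the same clock and opposite amplitudes, so their terms cancel. If one of the two labels was omitted, the other term vanishes there for $k\le TN$. Hence for $k\le TN$ this function equals $wF(k)$ on $\Gamma^+$ and zero on the rest of the boundary.

The transport equation and $V_S\cdot\nabla\Lambda=a$ show that $e^{2c\Lambda}\alpha_{S,\tau}^2V_S$ is divergence-free. The magnitude of its flux through a face is unchanged by reflection. For $S\ne\emptyset$, parametrize the *front* $x_S=\tau-t$ by the coordinates $x'$ other than one $x_j$, $j\in S$. Equating fluxes through a tube of rays gives

$$a_S\,\alpha_{S,\tau}^2\,dx'=w(z)^2e^{-2c\Lambda}\,d\nu(z). \tag{17}$$

*Part a) for special data.* Let $f$ be smooth, with compact support in the open set of points of $\Omega$ from which $V_\emptyset$ leads to $G$. This set has full measure. Splitting $f$ into pieces with small supports shows that $v$ is smooth, vanishes near $\Gamma^-$ and the edges, and has its trace in $C_c^\infty(G)$. The sequence

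$$\tilde y_k=h\big(vH(k)-\mathcal W[v,H]_k\big)$$

vanishes on the boundary and for $k=-1$. By (16), $(P\tilde y)_k=\delta(k)b+O(h^3)$ at each point. Lemma 1 gives $\|y_k-\tilde y_k\|_A^2=O(h^{4-d})$. In view of (7), we may replace $y_k$ by $\tilde y_k$ in both assertions.

Since $H(n)-H(n-1)=\delta(n)$,

$$h^{-1}\big(\tilde y_k(x)-\tilde y_k(x-he_j)\big)=-\sum_{(S,\tau):\,j\in S}\alpha_{S,\tau}(x)\,\delta(k-N\tau+Nx_S)+O(h). \tag{18}$$

Two different fronts share at most $O(h^{2-d})$ mesh points, so cross terms are negligible. Therefore, up to $o(1)$,

$$h^{d-3}\|M\tilde y_k\|^2\quad\text{and}\quad h^{d-3}\|\tilde y_k\|_A^2$$

are the sums, over the fronts $x_S=\tau-kh$ with $S\neq\emptyset$, of Riemann sums for

$$\int a_S^2\alpha_{S,\tau}^2\,dx'\quad\text{and}\quad\int a_S\alpha_{S,\tau}^2\,dx'.$$

The errors of these Riemann sums are $O(h)$, uniformly in $k$.

Boundary points matter only when $S=\{j\}$ and the front contains a face normal to $e_j$. The rays at such a face are just entering or just leaving a rising leg. The first sum runs over $\Omega_h$ and omits these rays. The second runs over upper ends of mesh segments, so it includes the faces in $\Gamma^+$ and omits those in $\Gamma^-$. These are exactly the conventions adopted for $\chi$ and $\Lambda$. Now (17) gives a).

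*Part b) for special data.* Let $g$ be smooth, with compact support in the union of $G$ and the part of $\Gamma^-$ from which $V_\emptyset$ leads to $G$. Put

$$\tilde y_k=v\,\delta(k)-\mathcal W[v,\delta]_k+\mathcal W[g,\delta(\cdot+1)]_k .$$

Its boundary values are $g\delta(k)$ on $\Gamma^-$ and $g\delta(k+1)$ on $\Gamma^+$, and $\tilde y_{-1}=0$ in $\Omega_h$. Removing these boundary values from (8) produces exactly the boundary terms of $b$ at $k=0$. The restriction to $\Omega_h$ thus satisfies $(P\tilde y)_k=\delta(k)b+O(h^2)$, and $\|y_k-\tilde y_k\|_A^2=O(h^{2-d})$.

For $k\ge1$ the previous computation applies. Each front now consists of three sheets $n=-1,0,1$, at clock $(k-n)h$. Their amplitudes are generated by $g$, $-(g+v)$ and $v$. This gives b).

*General data.* In case a), Lemma 1 gives $\limsup h^{d-3}\sup_{k,c}\|y_k\|_A^2\le C\int f^2$. In particular the contribution of $f$ is negligible in case b). If $f=0$, then by (6)

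$$\tfrac12\|y_0\|_A^2\le\langle b,y_0\rangle\le C\Big(\sum_{\partial\Omega\cap h\mathbb Z^d}g^2\Big)^{1/2}\|y_0\|_A,$$

so $\limsup h^{d-1}\sup_{k,c}\|y_k\|_A^2\le C\int g^2d\nu$. By (7), the same bounds hold for the residuals.

On the other side, $\Phi^{1/2}$ and $\Psi^{1/2}$ are seminorms bounded by $C\|w\|_{L^2(\nu)}$. The trace of $v$ depends boundedly on the data in $L^2$, as follows by integrating $\operatorname{div}(v^2V_\emptyset)=2v\mathcal T_\emptyset v-2cav^2$ along the flow. The special data are dense in $L^2$ and do not depend on $c$. The theorem follows by approximation. ∎

## 4. The number of sweeps as a function of the relaxation factor

In this section $g=0$, $f\ge0$ and $f\not\equiv0$. We write $\Phi,\Psi$ for the functions in Theorem 1 a). Since $v>0$ on a set of positive measure in $\Gamma^+$, we have $\Psi(0)\ge\gamma$ for $c\in[c_0,c_1]$.

**Theorem 2:** *The function $\Psi$ is right-continuous, decreases strictly to zero, and can jump only at integers. If $a_1=\dots=a_d$, it has infinitely many jumps. For fixed $c$ and $\varepsilon\in(0,1)$,*

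$$\lim_{N\to\infty}k^A_\varepsilon(\omega)/N=\min\{t:\Psi(t)\le\varepsilon^2\Psi(0)\}.$$

*If $\Psi(\tau)<\varepsilon^2\Psi(0)<\Psi(\tau-)$ for some $\tau$ and $c$, then $k^A_\varepsilon(\omega)=\tau N$ exactly, for all large $N$ and throughout a fixed neighbourhood of this $c$.*

Proof: The function $\Lambda(z,\cdot)$ is right-continuous and increases strictly to infinity. It jumps precisely at the rising legs. This gives the first sentence.

If $a_1=\dots=a_d$, the rays are ordinary billiard paths with directions $(\pm1,\dots,\pm1)$. The passage from one reflection to the next preserves the product of surface measure and counting measure on directions. By Poincaré's recurrence theorem, almost every ray has infinitely many rising legs. Their clock values are integers, so infinitely many integers are such values for a set of rays of positive measure $v^2d\nu$.

The assertions on $k^A_\varepsilon$ follow from the uniform convergence in Theorem 1 a), since $\Psi(0)$, $\Psi(\tau)$ and $\Psi(\tau-)$ are continuous in $c$. ∎

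For the rest of the section assume in addition that

$$\Omega=(0,1)^d,\qquad a_1=\dots=a_d=p,\qquad f\in C^d(\bar\Omega). \tag{19}$$

Unfold a ray to a line $x^0+s(1,\dots,1)$ with $x^0\in\Omega$. Its $j$-th coordinate rises when $x_j^0+s$ lies in an interval $(2i,2i+1)$. The numbers $x^0_j$ differ by less than one, so all coordinates rise together only if they lie in the same interval. Hence each period contains exactly one rising leg, and in a period the clock advances by $d$.

Thus *all* rays rise at the clock values $0,d,2d,\dots$ and at no others. In particular $\Phi(t)\ge\gamma$ for $0<t<d$. Since $\|r_0\|^2$ has the exact order $h^{4-d}$, Theorem 1 yields

$$\|r_k\|\ge\gamma\sqrt N\,\|r_0\|\qquad(0<k<dN). \tag{20}$$

The next lemma shows that the factor $\sqrt N$ disappears at the sweep $dN$.

**Lemma 3:** *Under (19), $\ \|y_{dN}-q^{dN}y_0\|_A\le C\|r_0\|$.*

Proof: Consider first the auxiliary problem with $p=1$, $a_0=0$, $\omega=2$ and right side $h^2\tilde f$, where $\|\tilde f\|_{C^d}\le C$. Denote its differences by $w_k$ and its operator (8) by $P^0$. All the energy norms involved are uniformly equivalent. We shall prove

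$$\|w_{dN}-w_0\|_A^2\le Ch^{4-d},\qquad \sum_{k=0}^{dN}\|w_k\|^2\le Ch^{1-d}. \tag{21}$$

The eigenvectors are $\phi_n=\mathrm{const}\cdot h^{d/2}\prod_j\sin\pi n_jx_j$, with $1\le n_j<N$. Put $\xi_j=\pi hn_j$, and define $\theta=\theta_n\in(0,\pi)$ by

$$\sum_j(\cos\xi_j-\cos\theta)=0. \tag{22}$$

Then $s_\pm=e^{\pm\mathrm i\theta}$, and (13) becomes

$$\eta_m=\frac{\operatorname{Im}\big(e^{\mathrm i(m+1)\theta}\rho_n\big)}{\sin\theta},\qquad \rho_n=2h^2\sum_x\tilde f(x)\phi_n(x)e^{-\mathrm i\theta\ell(x)}.$$

By (9) this holds for all $m$. The corresponding term of (11) equals $|\rho_n|^2$. Applying (10) and (11) to the sequence $w_{k+dN}-w_k$, and summing $\|W^m\|^2$ over $0\le m\le3dN$, we get

$$
\begin{aligned}
\|w_{dN}-w_0\|_A^2&\le C\sum_n|e^{2\mathrm idN\theta}-1|^2|\rho_n|^2,\\
\sum_{k=0}^{dN}\|w_k\|^2&\le CN\sum_n\frac{|\rho_n|^2}{\sin^2\theta}.
\end{aligned}\tag{23}
$$

Introduce

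$$\vartheta=N\theta/\pi\in[1,N-1],\quad \zeta_j=\vartheta-n_j,\quad Z=\max_j|\zeta_j|,\quad Q=\min(\vartheta,N-\vartheta).$$

Then $\sin\theta$ is comparable to $hQ$. Expand the sines in $\rho_n$ into exponentials and sum by parts once in each variable. Since $\sin\frac{\theta+\xi_j}2\ge|\sin\frac{\theta-\xi_j}2|\ge h|\zeta_j|$, this gives

$$|\rho_n|^2\le Ch^{4-d}\,\Pi_n,\qquad \Pi_n=\prod_j(1+|\zeta_j|)^{-2}. \tag{24}$$

The sum of $\Pi_n$ over all $n$ with a given $\lfloor\vartheta\rfloor$ is bounded. Hence $\sum_n\Pi_nQ^{-2}\le C$, and the second estimate in (21) follows.

For the first estimate we draw two consequences from (22). The number $\sin\frac{\theta+\xi_j}2$ is comparable to $\sin\theta+|\theta-\xi_j|$. Therefore $|\cos\xi_j-\cos\theta|$ is comparable to $h^2|\zeta_j|(Q+|\zeta_j|)$. Each term of (22) is balanced by the others, so at least two of the $|\zeta_j|$ are $\ge\gamma Z$. Next, Taylor expansion of (22) at $\theta$ gives

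$$\Big|\sum_j\zeta_j\Big|\le CZ^2/Q,\qquad\text{while}\qquad e^{2\mathrm idN\theta}=e^{2\pi\mathrm i\sum_j\zeta_j}. \tag{25}$$

Group the $n$ according to $i=\lfloor\vartheta\rfloor$ and to the number $R\in\{1,2,4,\dots\}$ with $R\le1+Z<2R$. Within a group, $\zeta_j=i-n_j+O(1)$ and $Q$ is comparable to $J=\min(i,N-i)$. At the cost of a constant factor, suppose that $|\zeta_1|=Z$ and $|\zeta_2|\ge\gamma Z$.

For given $n_2,\dots,n_d$, (25) leaves at most $C(1+R^2/J)$ values of $n_1$. For each of them the first factor of $\Pi_n$ is at most $R^{-2}$. Summing the second factor over $n_2$ gives at most $C/R$, and the remaining sums are bounded. Therefore

$$
\begin{aligned}
\sum_n|e^{2\mathrm idN\theta}-1|^2\,\Pi_n&\le C\sum_RR^{-3}\sum_{J\ge1}\Big(1+\frac{R^2}J\Big)\min\Big(1,\frac{R^4}{J^2}\Big)\\
&\le C\sum_R\frac{1+\log R}R\le C,
\end{aligned}
$$

because $R$ runs over powers of two. This proves (21).

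Return to the given problem. Take

$$\tilde f=p^{-1/2}q^{(1-\ell)/2}f,\qquad \tilde y_k=p^{-1/2}q^{k+\ell/2}w_k,$$

where now $w_{-1}=0$. Since $N\log q$ is bounded, $\|\tilde f\|_{C^d}\le C$. We have

$$D=2dp+O(h^2),\qquad a_j^\pm=\sqrt{p(x)p(x\pm he_j)}+O(h^2),\qquad 2\sqrt q/\omega=\sqrt{1-c^2h^2}.$$

Substitution in (8) gives

$$(P\tilde y)_k=p^{1/2}q^{k+(\ell-1)/2}(P^0w)_k+\sigma_k=\delta(k)b+\sigma_k,$$

where $\|\sigma_k\|\le Ch^2(\|w_k\|+\|w_{k-1}\|)$. By Lemma 1 and (21), $\|y_k-\tilde y_k\|_A^2\le Ch^{4-d}$ for $0\le k\le dN$. Finally,

$$\tilde y_{dN}-q^{dN}\tilde y_0=p^{-1/2}q^{dN+\ell/2}(w_{dN}-w_0).$$

By (6), multiplication by a function with bounded $C^1$ norm is bounded in the energy norm. So (21) completes the proof. ∎

Let $\mu_1>\mu_2$ be the two largest eigenvalues of $B$. We use the classical convergence of difference eigenvalues (see [11]): $N^2(1-\mu_i)\to\kappa_i$, where $0<\kappa_1<\kappa_2$ are the first two Dirichlet eigenvalues of

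$$-\operatorname{div}(p\nabla\phi)+a_0\phi=2d\,\kappa\,p\,\phi .$$

Thus the value of $c$ corresponding to $\omega_b$ tends to $c_*=\sqrt{2\kappa_1}$. For the Laplacian, $c_*=\pi$.

**Theorem 3:** *Assume (19), $g=0$, $f\ge0$ and $f\not\equiv0$. Let $c_0<c_*<c_2<c_1$, and let $\omega$ range over the segment (5). There are positive constants $\beta,C,N_0$ such that the following holds for $N\ge N_0$.*

*a) If $\omega\ge\omega_b$ and $e^{-\beta N^{1/4}}\le\varepsilon<1$, then $k_\varepsilon(\omega)$ is divisible by $dN$, and*

$$\Big|k_\varepsilon(\omega)\log\frac1{\omega-1}-\log\frac1\varepsilon\Big|\le C\log\Big(2+\log\frac1\varepsilon\Big). \tag{26}$$

*If also $\varepsilon\le\beta$, then $k_\varepsilon$ is not constant on this part of the segment, and so it has jumps of height at least $dN$.*

*b) If $N^{-\beta}\le\varepsilon<1$, then $k_\varepsilon(\omega)$ is divisible by $dN$ on the whole segment.*

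*c) If $f>0$ on $\bar\Omega$ and $\varepsilon\le N^{-C}$, then $k_\varepsilon$ is quasi-continuous on the part $c_2\le c\le c_1$, which lies to the left of $\omega_b$.*

Proof: a), b) We have

$$y_{mdN}-q^{mdN}y_0=\sum_{i=0}^{m-1}q^{(m-1-i)dN}\mathcal L_\omega^{idN}\big(y_{dN}-q^{dN}y_0\big).$$

Apply $M\mathcal L_\omega^k$, and use Lemmas 2 and 3 together with (7). For all $k,m\ge0$,

$$\|r_{mdN+k}-q^{mdN}r_k\|\le Cm^2\lambda^{mdN}\|r_0\|.$$

With (20) this gives

$$\|r_{mdN}\|\le C(1+m)^2\lambda^{mdN}\|r_0\|, \tag{27}$$

$$\|r_{mdN+k}\|\ge\big(\gamma\sqrt N\,q^{mdN}-Cm^2\lambda^{mdN}\big)\|r_0\|\qquad(0<k<dN). \tag{28}$$

Put $E=\log(1/\varepsilon)$, and write $k_\varepsilon(\omega)=mdN+k$ with $0\le k<dN$. Since $\lambda^{dN}\le e^{-\gamma}$, (27) shows that $m\le C(1+E)$. By (27) and (28), there is a constant $C'$ such that

$$C'(1+m)^2(\lambda/q)^{mdN}<\sqrt N \tag{29}$$

implies $\|r_{mdN}\|<\|r_{mdN+k}\|$ whenever $k>0$. That would contradict the minimality of $k_\varepsilon(\omega)$. So (29) forces $k=0$.

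For $\omega\ge\omega_b$ we have $\lambda=q$, and (29) holds if $E\le\beta N^{1/4}$, with $\beta$ small and $N$ large. On the whole segment $(\lambda/q)^{dN}\le C$, and (29) holds if $E\le\beta\log N$. This proves both divisibility assertions.

For a lower bound, choose $\psi\in C_c^\infty(\Omega)$ with $\int f\psi>0$. Then

$$\|A^{-1}r_0\|_A\ge\langle r_0,\psi\rangle/\|\psi\|_A\ge\gamma N\|r_0\|.$$

Also $A^{-1}r_k=\mathcal L_\omega^kA^{-1}r_0$, and $\|r_k\|\ge\gamma h\|A^{-1}r_k\|_A$ by (6). Lemma 2 gives

$$\|r_k\|\ge\gamma(1+kh)^{-1}(q^2/\lambda)^k\|r_0\|\qquad(k\ge0). \tag{30}$$

For $\lambda=q$, (27) and (30) imply (26). Since $N\log(1/q)=2c+o(1)$ and $c_0<c_*$, (26) shows that the counts at $c=c_0$ and at $\omega_b$ differ once $E$ exceeds a constant. This completes a).

c) Let $c_2\le c\le c_1$. For $\mu=\mu_i$, $i=1,2$, the roots of (12) are

$$1-h\big(c\mp\sqrt{c^2-2\kappa_i}\big)+o(h),$$

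uniformly in $c$. The larger modulus of the two roots is nondecreasing in $|\mu|$. Hence all roots, except $\pm\sqrt\lambda$ for $\mu=\pm\mu_1$, have modulus at most $\sqrt\lambda(1-\gamma h)$.

The eigenvalues $\pm\mu_1$ are simple, with eigenvectors $\phi_1>0$ and $(-1)^\ell\phi_1$. They contribute equally to $y_k$. For $2k\ge dN$, (13) therefore gives

$$y_k=\lambda^k\Big(\eta\varphi+O\big(N^Ck(1-\gamma h)^k\big)\Big),$$

$$\varphi=\lambda^{\ell/2}\phi_1,\qquad \eta=\frac{2\omega s_+}{s_+-s_-}\sum_xb\,\lambda^{-\ell/2}\phi_1,$$

where $s_+=\sqrt\lambda$ and $s_-$ belong to $\mu_1$. Since $f>0$, we have $\eta\ge\gamma h^2$. By (6), $\|M\varphi\|\ge\gamma h\|\varphi\|\ge\gamma h$. So for $k\ge C''N\log N$,

$$\|r_k\|=\eta\|M\varphi\|\,\lambda^k\big(1+O(h^2)\big).$$

As $\lambda\le1-\gamma h$, the residual norms decrease strictly in this range. By (30), $k_\varepsilon(\omega)$ lies in this range if $\varepsilon\le N^{-C}$ with $C$ large enough.

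Fix $\omega_0$ and let $k=k_\varepsilon(\omega_0)$. The strict inequalities $\|r_i\|>\varepsilon\|r_0\|$ for $i<k$, and $\|r_{k+1}\|<\varepsilon\|r_0\|$, persist in a neighbourhood of $\omega_0$. There $k_\varepsilon$ takes only the values $k$ and $k+1$. A Lebesgue number of this covering of the segment gives quasi-continuity. ∎

**Remark.** Let $\omega\ge\omega_b$ and let $\varepsilon$ be fixed. By (26) the residual test is passed after $O(N)$ sweeps. By (28), a program which never tests at the multiples of $dN$ needs at least $(1+o(1))\,N\log N/(4c)$ sweeps.

## 5. Conclusion

In the natural ordering one sweep carries a wave across the whole domain in the rising direction, whereas every unit of descent costs $N$ sweeps. Damping depends on the length of the path and not on the number of sweeps. A rising leg therefore produces a sudden fall of the energy, and this causes the plateaus of Theorem 2. On the cube with a scalar coefficient all rays rise in the same sweep. The fronts vanish for that one sweep, and this gives the steps of Theorem 3.

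The effect is large. For $-\Delta u=1$ on the unit square with $c=\pi$, formula (15) gives

$$\frac{\Psi(2m-)}{\Psi(2m)}=\frac{\int_0^1(e^{2\pi s}-1)^2\,ds}{\int_0^1(1-e^{-2\pi s})^2\,ds}\approx172^2,\qquad \Psi(t+2)=e^{-8\pi}\Psi(t).$$

In the limit, a single sweep out of every $2N$ thus produces about 41 per cent of the logarithmic reduction of $\|u_{k+1}-u_k\|_A$.

The results are asymptotic, and $N_0$ has not been estimated. Near $\omega_b$ it should be expected to be large, because $\sqrt N$ must outweigh the decay over a whole period before *every* tolerance leads to a multiple of $dN$. The exponent $1/4$ is not claimed to be sharp. Curved boundaries, and tests based on the Euclidean or maximum norm of $u_{k+1}-u_k$, are not treated here.
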